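# Blind Gain Calibration at the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind calibration recovers a signal together with the unknown gains of the sensors that measured it. If the signal has dimension $n$ and the gains lie in a known subspace of dimension $h$, at least $n+h-1$ measurements are necessary. Existing guarantees for efficient algorithms exceed this count by constant, logarithmic or coherence factors. We close this gap for Gaussian sensing matrices and gains within $1/9$ of their mean: for every subspace and every $\delta>0$, a polynomial-time algorithm achieves exact recovery from $(n+h)/(1-\delta)$ measurements. The proof rests on a risk inequality showing that the boundedness of the gains makes up for the information lost to bilinearity. We also show that $h+O(k\log(en/k))$ measurements suffice for $k$-sparse signals and any fixed gain deviation below one.

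**Index Terms**—Blind calibration, bilinear inverse problems, sample complexity, phase transition, approximate message passing.

## I. Introduction

The sensors of a computational imaging device rarely have exactly their nominal gains. Estimating these gains without training signals leads to the bilinear model
$$y=\operatorname{diag}(d)\,Ax,\qquad x\in\mathbb R^n\setminus\{0\},\quad d\in\mathcal V\cap\mathcal C_\rho. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ has i.i.d. standard Gaussian entries, $\mathcal V\subset\mathbb R^m$ is a known subspace of dimension $h$, and
$$\mathcal C_\rho:=\{v\in\mathbb R^m:\ \mathbf 1^\top v=m,\ \|v-\mathbf 1\|_\infty\le\rho\},\qquad \rho<1.$$
Cambareri and Jacques [1] studied the case in which one sensor array takes several snapshots, so that $m$ counts all measurements and $\mathcal V$ consists of repeated vectors. They proved that projected gradient descent converges when $\rho<1/9$ and enough snapshots are taken. They also proposed general subspaces and sparse signals as ways to reduce the sample complexity.

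Model (1) has $n+h-1$ degrees of freedom, and this *counting bound* essentially governs the identifiability of a fixed instance [4] (see [5] for uniform identifiability). We ask whether an efficient algorithm can attain it.

For a deterministic subspace of coherence $\mu$, lifting [6] and gradient methods [2], [7] succeed with order $n+\mu^2h$ measurements, times logarithmic factors. When the subspace is itself Gaussian, a constant multiple of $n+h$ suffices [9], and the constant is about two if the signs of both factors are known [8]. For unstructured gains repeated over snapshots, passing to the inverse gains makes the problem linear [10], [11]. This fails for a general $\mathcal V$, whose entrywise reciprocals form a curved set. Message passing has been observed to approach counting bounds in a related model with i.i.d. gains [12], and a greedy method for sparse signals was tested numerically in [3]. To our knowledge, no polynomial-time method was known to reach the counting bound for general subspaces.

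Our main result, Theorem 1, gives exact recovery in polynomial time as soon as
$$n+h\le(1-\delta)m,\qquad \rho\le 1/9,$$
for any fixed $\delta>0$ and **every** subspace $\mathcal V$. Thus, throughout the range of gains covered by the theory of [1], the computational and information-theoretic thresholds agree to leading order. Section II presents the algorithm and Section III proves its convergence. Section IV treats every $\rho<1$ and sparse signals; there we lose a constant factor on the complexity of the signal, but none on $h$.

## II. A Message-Passing Approach to Blind Calibration

### A. Problem Statement

The pair $(x,d)$ is fixed and $A$ is random. Products, quotients and absolute values of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. In the analysis we take $\|x\|=1$ and write
$$g:=Ax,\qquad G:=A(I-xx^\top),$$
so that $G$ is independent of $(g,y)$. We begin with the converse.

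**Proposition 1** (Counting Bound). *If $m<n+h-1$ and $\|d-\mathbf 1\|_\infty<\rho$, then almost surely (1) has infinitely many solutions.*

*Proof.* Consider $(z,v)\mapsto v\,Az$ on $\mathbb R^n\times\{v\in\mathcal V:\mathbf 1^\top v=m\}$. Its derivative at $(x,d)$ has image $d\,[(g/d)\mathcal V+\operatorname{range}G]$, which is almost surely $\mathbb R^m$. By the implicit function theorem, the solutions near $(x,d)$ form a manifold of dimension $n+h-1-m$. ∎

We will use three standard facts.

- **(G1)** If a set $\mathcal A$ has standard Gaussian measure $\pi$, then $\mathbb E\exp(\operatorname{dist}(Z,\mathcal A)^2/4)\le1/\pi$ for a standard Gaussian vector $Z$ [21].
- **(G2)** A centred Gaussian vector $W$ satisfies $\mathbb P(|W_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|W_i|\le t_i)$ [22].
- **(G3)** Let $B$ be a standard Gaussian $r\times n$ matrix and $T$ a set of unit vectors with Gaussian width $w(T)$. Each of the bounds $\inf_{v\in T}\|Bv\|\ge\sqrt{r-1}-w(T)-t$ and $\|B\|\le\sqrt r+\sqrt n+t$ fails with probability at most $e^{-t^2/2}$ [23].

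### B. Estimating the Prediction Error

Suppose a vector $a$ predicts the calibrated measurements up to a standard Gaussian error $N$, i.e., $y=d(a+N)$. The following map $\mathcal F(a,y)$ estimates $N$. Fix a large constant $M$, let $\mathcal K:=\mathcal V\cap[-M,M]^m$, and set
$$k_i:=\min\Big\{\sum_{j\ne i}a_j^2v_j^2:\ v\in\mathcal V,\ v_i=1\Big\},\qquad q_i:=a_i^2+k_i+100,\qquad \gamma_i:=\frac{100}{q_i}.$$
Then compute
$$
\begin{aligned}
\bar d&:=\arg\min_{v\in\mathcal K}\|y-av\|, & \check d&:=\bar d-\gamma(\bar d-\mathbf 1),\\
\tilde d&:=\operatorname{clip}_{[7/9,\,11/9]}(\check d), & s&:=\tfrac12a(\bar d-\check d),\\
\hat d&:=\arg\min_{v\in\mathcal K}\|(y-av)/\tilde d-s\|, & \mathcal F(a,y)&:=(y-a\hat d)/\tilde d .
\end{aligned}\tag{2}
$$
This is least squares with estimated weights, combined with a shrinkage $s$ towards the nominal gains. Estimating the weights causes a second-order loss. Shrinkage of a bounded normal mean gives a second-order gain, a classical phenomenon [20]. Lemma 1 balances the two.

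### C. Solution by Message Passing and Gauss–Newton Steps

**Algorithm 1** (parameters $\delta,M,\sigma_*$).

1. Rescale $y$ so that $\|y\|_1=m\sqrt{2/\pi}$. Set $F^0:=y$ and $z^1:=A^\top y/m$.
2. For $t=1,2,\dots$, let
$$\nu_t:=\frac{\sqrt n}{m}\|F^{t-1}\|,\quad r_t^2:=\|z^t\|^2+\frac\delta4\nu_t^2,\quad \sigma_t^2:=\Big(1+\frac\delta4\Big)\frac{\nu_t^2}{r_t^2},\quad \tau_t^2:=\frac{\sigma_t^2}{1-\sigma_t^2}.$$
 If $\sigma_t<\sigma_*$, set $\hat z:=z^t/\|z^t\|$ and go to step 3. Otherwise draw $\omega^t\sim\mathcal N(0,I_m)$ and set
$$w^t:=\frac1{r_t}\Big(Az^t-\frac nmF^{t-1}+\frac{\sqrt\delta}2\nu_t\omega^t\Big),\qquad F^t:=\mathcal F\Big(\frac{w^t}{\tau_t},\frac y{\sigma_t}\Big),$$
$$b_t:=\frac{2\langle\omega^t,F^t\rangle}{\sqrt\delta\,\nu_tm},\qquad z^{t+1}:=\frac1mA^\top F^t-b_tz^t.$$
3. Set $d^0:=\operatorname{clip}_{[7/8,\,9/8]}(y/A\hat z)$.
4. For $j=0,1,\dots$, minimise $\|Az-y(2d^j-v)/(d^j)^2\|$ over $z\in\mathbb R^n$ and $v\in\mathcal V$ with $\langle y^2,v\rangle=\langle y^2,d^0\rangle$. Set $d^{j+1}:=\operatorname{clip}_{[7/8,\,9/8]}(v)$.
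5. Output $\hat d^j:=m\,d^j/\mathbf 1^\top d^j$ and $\hat x^j:=A^+(y/\hat d^j)$, using the original $y$.

Step 2 is a generalised approximate message passing iteration [13], [14], with its correction term $b_t$ estimated by random probing, in the spirit of [19]. All optimisation steps are convex quadratic programs.

## III. Convergence and Recovery Guarantees

The argument has three parts: *(i)* a risk bound for $\mathcal F$ at every noise level; *(ii)* a proof that this bound drives step 2 into a small neighbourhood of $x$; *(iii)* a proof that step 4 contracts on that neighbourhood.

In this section $\rho=1/9$, $\delta\in(0,1)$ and $n+h\le(1-\delta)m$. Limits are taken along an arbitrary sequence of such instances with $m\to\infty$. "With high probability" means with probability tending to one.

**Lemma 1** (Risk Inequality). *Let $0<\sigma^2\le3/4$ and $\tau^2=\sigma^2/(1-\sigma^2)$. Let $a\sim\mathcal N(0,\tau^{-2}I_m)$ and $N\sim\mathcal N(0,I_m)$ be independent, and put $F=\mathcal F(a,d(a+N))$. Then*
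$$\mathbb E\|N-F\|^2\le h+\sigma^2(m-h)+\iota(M)\,m,$$
*where $\iota$ is a universal function with $\iota(M)\to0$ as $M\to\infty$.*

*Proof.* Let $\bar P$ and $P$ be the orthogonal projectors onto $a\mathcal V$ and $(a/d)\mathcal V$. Set
$$u:=PN,\qquad f:=N-u,\qquad \varepsilon:=(\tilde d-d)/d,\qquad \varepsilon':=(\tilde d-d)/\tilde d.$$

*Step 1: reduction to single coordinates.* Put $w=a(\hat d-d)/\tilde d$, so that $N-F=w+\varepsilon'N$. By (2), $w$ is the projection of $N-\varepsilon'N-s$ onto a convex set containing $0$. Hence $\|w\|^2\le\langle N-\varepsilon'N-s,w\rangle$, and
$$\|N-F\|^2\le2\langle N-s,w\rangle-\|w\|^2+\|\varepsilon'N\|^2.$$
The vector $(1+\varepsilon)f$ is orthogonal to $(a/\tilde d)\mathcal V$, which contains $w$. We may therefore subtract it from $N-s$, obtaining
$$\|N-F\|^2\le\|u-s-\varepsilon f\|^2+\|\varepsilon'N\|^2. \tag{3}$$

*Step 2: removal of the box.* Let $\bar d^\circ$ minimise $\|y-av\|$ over all of $\mathcal V$. Then $a(\bar d^\circ-d)=\bar P(dN)$. Moreover, $a(\bar d-d)$ is the projection of this vector onto a set containing every $w'\in a\mathcal V$ with $|w'|\le(M-2)|a|$. Applying (G1) and (G2) conditionally on $a$, with $Z\sim\mathcal N(0,1)$, gives
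$$\mathbb E\|a(\bar d-\bar d^\circ)\|^2\le5\sum_i\mathbb E\Big[-\log\mathbb P\big(\tfrac{10}9|Z|\le(M-2)|a_i|\ \big|\ a\big)\Big].$$
By dominated convergence this is $m\,o(1)$ as $M\to\infty$, uniformly in $\tau^2\le3$.

Thus replacing $\bar d$ by $\bar d^\circ$ changes $s$ by $o(1)\sqrt m$ in $L^2$. The same holds for $\tilde d$, since it is bounded and $a_i$ is rarely small. By Cauchy–Schwarz, it also holds for both vectors on the right of (3). It now suffices to bound the mean of that side by $h+\sigma^2(m-h)$ when $\bar d=\bar d^\circ$.

*Step 3: one coordinate.* Condition on $a$ and fix $i$. Write $\ell=\bar P_{ii}$ and $c=\ell/a_i^2$. The variational formula for a diagonal entry of a projector gives $c=1/(a_i^2+k_i)$ and
$$d_iP_{ii}\ge\frac{(8/9)^2}{d_i}\ell\ge\frac{32}{45}\ell .$$
We have $\bar d_i-d_i=\langle d\pi,N\rangle$, where $\pi\in a\mathcal V$ is the $i$-th column of $\bar P$ divided by $a_i$, and $\|\pi\|^2=c$. Thus $\bar d_i-d_i=\varsigma Z$, with $Z$ standard normal and $\varsigma^2\le\frac{100}{81}c$. Since $du\in a\mathcal V$,
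$$\mathbb E[a_i\varsigma Z\,u_i]=d_iP_{ii},\qquad \mathbb E[\varsigma Z\,N_i]=d_ia_ic.$$
Also $\pi/d\in\operatorname{range}P$, and $|1-\frac{78}{81}d_j^{-2}|\le\frac29$ for all $j$. Hence $\|(I-P)(d\pi)\|\le\frac29\varsigma$. The covariances $\alpha=\mathbb Ef_iZ$ and $\beta=\mathbb Eu_iZ$ therefore satisfy
$$|\alpha|\le\tfrac29\sqrt{1-P_{ii}},\qquad|\beta|\le\sqrt{P_{ii}},\qquad 2|\alpha\beta|\le\tfrac29.$$

We now drop the index $i$ and put $\theta=d-1$. The Gaussian variable $e=\check d-d=(1-\gamma)\varsigma Z-\gamma\theta$ obeys
$$\mathcal E:=\mathbb Ee^2\le\frac{100}{81q},\qquad|\varepsilon|\le\tfrac98|e|,\qquad|\varepsilon'|\le\tfrac97|e|,$$
where we used $1-\gamma=1/(cq)$. Since $s=\frac12a\gamma(\varsigma Z+\theta)$,
$$2\,\mathbb Eus\ge\tfrac{32}{45}\gamma\ell,\qquad\mathbb Es^2\le\tfrac{25}{81}\gamma\ell.$$
The Gaussian fourth-moment formula and $a^2/q\le\ell$ give
$$
\begin{aligned}
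\mathbb E\varepsilon^2f^2&\le\tfrac{81}{64}(1+2\alpha^2)\mathcal E\le\tfrac{89}{64}\mathcal E,\\
\mathbb E\varepsilon'^2N^2&\le\tfrac{81}{49}\big(\mathcal E+2d^2a^2/q^2\big)\le\tfrac{81}{49}\mathcal E+\tfrac{200}{49}\,\ell/q,\\
2\,\mathbb Es\varepsilon f&=2\alpha\,\mathbb Es\varepsilon Z\le\tfrac{\sqrt3}2\sqrt{\mathcal E\,\mathbb Es^2}\le\tfrac14\mathbb Es^2+\tfrac34\mathcal E .
\end{aligned}
$$

It remains to bound $\mathbb E\varepsilon uf$. As $\mathbb Euf=0$, we have $\mathbb E[uf\mid Z]=\alpha\beta(Z^2-1)$. Integrating by parts twice,
$$\mathbb E\,\varepsilon(Z^2-1)=\frac{\operatorname{Var}e}{d}\big(\varphi(7/9)-\varphi(11/9)\big),$$
where $\varphi$ is the density of $\check d$. Both points are at distance at least $1/9$ from the mean of $\check d$, so both values of $\varphi$ lie in $[0,9/\sqrt{2\pi\mathrm e}\,]$. This yields $2|\mathbb E\varepsilon uf|\le0.55\,\mathcal E$.

Adding the bounds,
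$$\mathbb E\big[(u-s-\varepsilon f)^2+\varepsilon'^2N^2\ \big|\ a\big]\le P_{ii}+\frac{5.5-28\,\ell}{q}. \tag{4}$$

*Step 4: averaging over $a_i$.* Condition on the other entries of $a$, which fixes $k_i$. We claim that
$$\mathbb E\big[28\,\ell/q+\sigma^2(1-\ell)-5.5/q\big]\ge0. \tag{5}$$
If $\sigma^2\ge1/10$, this holds pointwise because $q\ge100$.

Otherwise let $\lambda=0.9\tau^2\le\sigma^2$ and $r=a^2/q$, so that $\ell=r+100\ell/q\ge r$. Then
$$28\,\ell/q+\lambda(1-\ell)=(28-100\lambda)\ell/q+\lambda(1-r)\ge28\,r/q+\lambda(1-2r).$$
Write $\bar r=\mathbb Er$. Gaussian integration by parts, applied to $a/q$, gives $\mathbb E[1/q]=2\,\mathbb E[r/q]+\tau^2\bar r$. Cauchy–Schwarz gives $\mathbb E[r/q]\ge\tau^2\bar r^2$. The left side of (5) is therefore at least
$$\tau^2(17\bar r^2-7.3\,\bar r+0.9),$$
which is positive because $7.3^2<4\cdot17\cdot0.9$.

Finally, sum (4) over $i$ and use (5) together with $\operatorname{tr}P=\operatorname{tr}\bar P=h$. ∎

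**Lemma 2** (Continuity). *Fix $M$ and $K$. For each $\kappa>0$ there is $\kappa'>0$, independent of $m$ and $\mathcal V$, with the following property. If*
$$\sum_i\big(a_i^4+y_i^4+|a_i|^{-1/2}\big)\le Km\quad\text{and}\quad\|a'-a\|+\|y'-y\|\le\kappa'\sqrt m,$$
*then $\|\mathcal F(a',y')-\mathcal F(a,y)\|\le\kappa\sqrt m$.*

*Proof.* Write $v\approx v'$ if $\|v-v'\|/\sqrt m\to0$ uniformly as $\kappa'\to0$. For vectors with bounded entries, the hypothesis shows that $av\approx av'$ is equivalent to $v\approx v'$, and that this implies $yv\approx yv'$.

The first objectives in (2) for the two inputs, once squared, differ by $o(m)$ uniformly on $\mathcal K$. By the Pythagorean inequality for convex projections, $a\bar d\approx a\bar d'$. Hence $\bar d\approx\bar d'$.

Outside $o(m)$ indices we have $a_i'/a_i=1+o(1)$. The projectors onto $a\mathcal V$ and $a'\mathcal V$ thus differ by a matrix of rank $o(m)$ plus one of norm $o(1)$, so their diagonals satisfy $\ell\approx\ell'$. Since $\gamma=100\ell/(100\ell+a^2)$ and few $a_i$ are small, $\gamma\approx\gamma'$.

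Consequently $\tilde d\approx\tilde d'$ and $s\approx s'$. Repeating the first argument for the second minimisation gives $\hat d\approx\hat d'$, and the claim follows. ∎

We now analyse step 2. The conditioning technique is that of [15], [16]; see [17] for non-separable maps and [18] for decompositions such as (6) below.

**Proposition 2** (Initialisation Proximity). *Let $\iota(M)\le\delta/8$ and $\sigma_*\in(0,1/2)$. With high probability, step 2 stops after $O(\delta^{-1}\log(1/\sigma_*))$ iterations, and $\|\hat z-x\|\le2\sigma_*$.*

*Proof.* Since $\mathbf 1^\top d=m$, the rescaling multiplies $y$ by $1+o_P(1)$. Write $z^t=\mu_tx+z_\perp^t$ with $z^t_\perp\perp x$. Then $\mu_1=1+o_P(1)$, $\|z^1_\perp\|=\nu_1+o_P(1)$, and with high probability $\tau_1^2\le2n/m$. If $n\le\sigma_*^2m/3$, the loop stops immediately and the claim holds. Assume henceforth that $n>\sigma_*^2m/3$.

*Conditioning.* Let $u_0,u_1,\dots$ and $v_1,v_2,\dots\in x^\perp$ be the Gram–Schmidt orthonormalisations of $F^0,F^1,\dots$ and $z_\perp^1,z_\perp^2,\dots$. In case of linear dependence, choose a new unit vector as a function of the past.

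The algorithm accesses $G$ through $G^\top u_0,Gv_1,G^\top u_1,\dots$. At each stage, the part of $G$ orthogonal on both sides to the previous queries remains standard Gaussian. Completing the new part of each answer by independent noise, we obtain standard Gaussian vectors $\zeta_i\in x^\perp$ and $\xi_j\in\mathbb R^m$, each independent of the past, such that
$$G^\top u_i-\zeta_i\in\operatorname{span}(v_1,\dots,v_i),\qquad Gv_j-\xi_j\in\operatorname{span}(u_0,\dots,u_{j-1}).$$
Thus $\langle u_i,Gv_j\rangle$ equals $\langle\zeta_i,v_j\rangle$ for $i<j$, and $\langle u_i,\xi_j\rangle$ for $i\ge j$. In each case the other inner product is standard normal. For $v\in\operatorname{span}(v_1,\dots,v_t)$ and $u\in\operatorname{span}(u_0,\dots,u_t)$, it follows that
$$
\begin{aligned}
Gv&=\sum_{j\le t}\langle v_j,v\rangle\xi_j+\sum_{i<t}\langle\zeta_i,v\rangle u_i+O_P(\|v\|),\\
G^\top u&=\sum_{i\le t}\langle u_i,u\rangle\zeta_i+\sum_{j\le t}\langle\xi_j,u\rangle v_j+O_P(\|u\|).
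\end{aligned}\tag{6}
$$

*A uniform law of large numbers.* Fix $t$. For $\sigma\in[\sigma_*,\sqrt3/2]$ and a unit vector $c\in\mathbb R^{t+1}$, define
$$\xi=\sum_{j\le t}c_j\xi_j+c_{t+1}\omega^t,\qquad a=\frac{\sqrt{1-\sigma^2}\,g+\sigma\xi}{\tau},\qquad N=\sigma g-\sqrt{1-\sigma^2}\,\xi.$$
Then $(a,N)$ is distributed as in Lemma 1, and $a+N=g/\sigma$. Let $F=\mathcal F(a,dg/\sigma)$.

The quantities $\|F\|^2$, $\langle g,F\rangle$, $\langle\xi_j,F\rangle$ and $\langle\omega^t,F\rangle$ are within $o_P(m)$ of their means, uniformly in $(\sigma,c)$. To see this, fix $(\sigma,c)$ and one of the quantities. Consider the set on which it is at most its median, the hypothesis of Lemma 2 holds, and all the Gaussian vectors have norm at most $2\sqrt m$. This set has measure at least $1/3$ for large $m$. By (G1), its $\kappa'\sqrt m$-neighbourhood has measure tending to one, and Lemma 2 controls the quantity there. The lower tail is treated likewise. The bound $\|F\|\le C_M(\|a\|+\|g\|/\sigma)$ lets us replace medians by means. A finite net and Lemma 2 then give uniformity.

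Put $\chi=\mathbb E\langle\xi,F\rangle/m$. Since $\xi_j-c_j\xi$ is independent of $(g,\xi)$, we have $\mathbb E\langle\xi_j,F\rangle=c_j\chi m$. Similarly $\mathbb E\langle\omega^t,F\rangle=c_{t+1}\chi m$.

*Induction.* Suppose that the loop has not stopped at time $t$, that $\tau_t^2\le2$, that $\mu_t$ lies between two positive constants, and that
$$z_\perp^t=\frac1m\sum_{i<t}\langle u_i,F^{t-1}\rangle\zeta_i+o_P(1). \tag{7}$$
The last three conditions hold for $t=1$. Since $\langle\zeta_i,\zeta_l\rangle=n\,\mathbb 1_{i=l}+O_P(\sqrt n)$, equations (6) and (7) give $\|z^t_\perp\|=\nu_t+o_P(1)$ and
$$Az^t-\frac nmF^{t-1}=\mu_tg+\sum_{j\le t}\langle v_j,z^t\rangle\xi_j+o_P(\sqrt m).$$
By Lemma 2, $F^t=F+o_P(\sqrt m)$, where $F$ corresponds to $\sigma=\sigma_t$ and to a unit vector
$$c=\frac1{\sigma_tr_t}\Big(\langle v_1,z^t\rangle,\dots,\langle v_t,z^t\rangle,\tfrac{\sqrt\delta}2\nu_t\Big)+o_P(1).$$
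The uniform law now yields
$$b_t=\frac\chi{\sigma_tr_t}+o_P(1),\qquad\frac1m\sum_{j\le t}\langle\xi_j,F^t\rangle v_j=b_tz_\perp^t+o_P(1).$$
Together with (6), this proves (7) at time $t+1$. Since $\mu_t/r_t=\sqrt{1-\sigma_t^2}+o_P(1)$, we also obtain
$$\mu_{t+1}=\frac{\mathbb E\langle N,F\rangle}{\sigma_tm}+o_P(1),\qquad\nu_{t+1}^2=\frac{n\,\mathbb E\|F\|^2}{m^2}+o_P(1),$$
with the expectations evaluated at the parameter $\sigma=\sigma_t$. By Lemma 1,
$$\frac{(\mathbb E\langle N,F\rangle)^2}{\mathbb E\|F\|^2}\ge2\,\mathbb E\langle N,F\rangle-\mathbb E\|F\|^2\ge(1-\sigma_t^2)\Big(n+\frac{\delta m}2\Big).$$
Hence $\mu_{t+1}$ again lies between two positive constants, and
$$\tau_{t+1}^2\le\frac{1+\delta/4}{1+\delta/2}\,\tau_t^2+o_P(1).$$
This closes the induction and bounds the number of iterations. At termination $\mu_t>0$ and $\|z^t_\perp\|/\|z^t\|\le\sigma_*+o_P(1)$, which gives the claim. ∎

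Near the counting bound the linearised problem is poorly conditioned. In addition, a small error in $z$ may leave a few gains poorly estimated. The next lemma shows that errors on a few sensors are barely amplified on any other small set of sensors. Define
$$\mathcal S:=\{gv/d:\ v\in\mathcal V,\ \langle y^2,v\rangle=0\},\qquad \mathcal T_D\,q:=\arg\min_{w\in D\mathcal S}\operatorname{dist}(w-q,\operatorname{range}A).$$

**Lemma 3** (Regularity). *There is $C_0=C_0(\delta)$ such that, for each sufficiently small $\kappa>0$, there is $\eta>0$ for which the following holds with high probability. Let $D\in[49/81,81/49]^m$ be any vector with $|D_i-1|\le\kappa$ for all but $\eta m$ indices. Then $\mathcal T_D$ is a well-defined linear map with $\|\mathcal T_D\|\le C_0$. Each of its submatrices with at most $\eta m$ rows and columns has norm at most $1.05$.*

*Proof.* Condition on $g$, and first fix $D$. The space $D\mathcal S$ is orthogonal to $d^3g/D$, whose angle with $g$ is bounded away from $\pi/2$. Therefore $D\mathcal S+\mathbb Rg$ has dimension $h$, and
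$$\|\alpha g\|\le C\|w+\alpha g\|\qquad(w\in D\mathcal S,\ \alpha\in\mathbb R).$$
Let $P$ project onto $D\mathcal S+\mathbb Rg$, and let $Q=I-P$. The matrices $PG$ and $QG$ are independent. By (G3), except with probability $2e^{-c\delta^2m}$, we have $\|PG\|\le3\sqrt m$, and the least singular value of $QG$ on $x^\perp$ is at least $\delta\sqrt m/4$. Solving the least-squares problem gives, for a scalar $\alpha=\alpha(q)$,
$$\mathcal T_Dq+\alpha g=Pq-PG(QG)^+q.$$
This bounds $\|\mathcal T_D\|$ and $\|\alpha g\|/\|q\|$ by $C/\delta$.

For fixed unit vectors $q,q'$, the variable $\langle q',PG(QG)^+q\rangle$ is centred Gaussian given $QG$, with variance at most $16/(\delta^2m)$. Take a union bound over nets of the $\eta m$-sparse unit vectors, of size $\exp(C\eta\log(1/\eta)m)$. For small $\eta$, the relevant submatrices of $PG(QG)^+$ then have norm at most $0.02$, except with probability $e^{-c\delta^2m}$. With high probability, any $\eta m$ entries of $g$ have norm at most $C\eta^{1/4}\|g\|$. The submatrices of $\mathcal T_D$ thus have norm at most $1.04$.

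Every admissible $D$ is within $\kappa$, entrywise, of a vector that equals $1$ outside $\eta m$ indices and takes values in a $\kappa$-grid. There are at most $\exp(C\eta\log(1/(\eta\kappa))m)$ such vectors, so a further union bound covers them all when $\eta$ is small.

Finally, let $U$ be an orthonormal basis of $D\mathcal S$ for one of these vectors, and let $\Gamma$ project onto $(\operatorname{range}A)^\perp$. Then $\mathcal T_D=U(\Gamma U)^+$, so $\sigma_{\min}(\Gamma U)\ge\delta/C$. Multiplying the rows of $U$ by factors $1+O(\kappa)$ changes $U(\Gamma U)^+$ by $O(\kappa/\delta^2)$ in norm. This is at most $0.01$ for small $\kappa$. ∎

We can now prove the main result.

**Theorem 1** (Exact Recovery at the Counting Bound). *For every $\delta\in(0,1)$ there are constants $M,\sigma_*$ with the following property. Let $\mathcal V\subset\mathbb R^m$ be any subspace of dimension $h$, let $d\in\mathcal V\cap\mathcal C_{1/9}$ and $x\in\mathbb R^n\setminus\{0\}$, and suppose*
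$$n+h\le(1-\delta)m.$$
*With probability tending to one as $m\to\infty$, uniformly over these instances, step 2 of Algorithm 1 ends after $O_\delta(1)$ iterations, and*
$$\|\hat d^j-d\|_\infty+\frac{\|\hat x^j-x\|}{\|x\|}\le m^2\,(3/4)^j\qquad\text{for all }j\ge0.$$

*Proof.* For real $t\ne0$,
$$|g_i|\,\big|\operatorname{clip}_{[7/8,\,9/8]}(d_ig_i/t)-d_i\big|\le3|t-g_i|,$$
as follows by distinguishing whether $|t-g_i|\le|g_i|/2$. Proposition 2 therefore gives $\|g(d^0-d)\|\le C\sigma_*\sqrt m$.

Set $d^\dagger=\lambda d$, where $\lambda=\langle y^2,d^0\rangle/\langle y^2,d\rangle=1+O(\sigma_*)$. For small $\sigma_*$, the entries of $d^\dagger$ lie in $[7/8,9/8]$. Write
$$d^j=d^\dagger(1+\varepsilon),\qquad u=g\varepsilon,\qquad D=(1+\varepsilon)^{-2}.$$
Since $1+\varepsilon_i\in[7/9,9/7]$, we have $\|1/D\|_\infty\le81/49$ and $\|D\varepsilon\|_\infty\le18/49$.

A vector $v=d^\dagger(1+\varepsilon^+)$ is feasible in step 4 exactly when $u^+=g\varepsilon^+\in\mathcal S$. Moreover,
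$$\frac{y(2d^j-v)}{(d^j)^2}=\frac y{d^\dagger}\big(1-D\varepsilon^2-D\varepsilon^+\big),$$
and $y/d^\dagger$ is a multiple of $g\in\operatorname{range}A$. The minimiser thus satisfies
$$u^+=-\frac1D\,\mathcal T_D(D\varepsilon u). \tag{8}$$

Take $\kappa,\eta$ as in Lemma 3. With high probability, at most $\eta m/2$ indices have $|g_i|\le\eta/2$. Hence there is $c=c(\kappa,\eta)>0$ such that $\|u\|\le c\sqrt m$ implies $|\varepsilon_i|\le\kappa/3$ outside a set of at most $\eta m$ indices. In that case Lemma 3 applies to $D$.

Let $\|u\|_{(\eta)}$ be the largest Euclidean norm of $\lfloor\eta m\rfloor$ entries of $u$. In (8), split $D\varepsilon u$ over the exceptional set and its complement. Since $1.05\cdot\frac{81}{49}\cdot\frac{18}{49}<\frac23$, we get
$$\|u^+\|_{(\eta)}\le\tfrac23\|u\|_{(\eta)}+C_1\kappa\|u\|,\qquad\|u^+\|\le C_1\big(\|u\|_{(\eta)}+\kappa\|u\|\big),$$
with $C_1=C_1(\delta)$.

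Choose $\kappa\le1/(16C_1(C_1+1))$. Then the norm $\|u\|_{(\eta)}+\|u\|/(12C_1)$ contracts by a factor $3/4$, and clipping can only decrease it. Choosing $\sigma_*$ small enough keeps all iterates in the region $\|u\|\le c\sqrt m$. Thus $\|u\|\le c\sqrt m\,(3/4)^j$ at iteration $j$.

With high probability, $\min_i|g_i|\ge m^{-5/4}$ and $\sigma_{\min}(A)\ge\delta\sqrt m/4$. The stated bound follows for large $m$. ∎

## IV. Large Gain Deviations and Sparse Signals

The gains cost only their dimension even when $\rho$ is close to one, and even when $m-h$ is a vanishing fraction of $m$. In this section $C,C',C''$ depend only on $\rho$.

Let $R=(1+\rho)/(1-\rho)$ and
$$\mathcal P:=\{z:\ \langle y,Az\rangle=\|y\|^2,\ \ R^{-1}\le Az/y\le R\}.$$
As in one-bit compressed sensing [24], start from a minimiser $z^0$ of $\|z\|_1$ on $\mathcal P$. Then let $z^{j+1}$ solve the convex program
$$\min_{z\in\mathcal P,\ v\in\mathcal V}\|z\|_1\quad\text{subject to}\quad\|Az-2Az^j+v\,(Az^j)^2/y\|\le\eta_j. \tag{9}$$

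**Theorem 2** (Additive Sample Complexity). *Let $\rho<1$ and $d\in\mathcal V\cap\mathcal C_\rho$, and let $x\neq0$ be $k$-sparse. Put $L=k\log(en/k)+t$ with $t\ge1$. There are $C,C'$ such that, if*
$$m\ge h+CL\qquad\text{and}\qquad\eta_j=C'2^{-j}(L/m)^{3/2}\|y\|,$$
*then with probability at least $1-Ce^{-t}$ we have $\|z^j-\lambda x\|\le2^{-j}\|x\|$ for all $j$. Here $\lambda=\|y\|^2/\langle y,Ax\rangle\in[1-\rho,1+\rho]$.*

Consequently $y/Az^j\to d/\lambda$, and the normalisation $\mathbf 1^\top d=m$ determines $\lambda$.

*Proof.* The number $\lambda$ is a weighted mean of the $d_i$, so $\lambda x\in\mathcal P$. Whenever $\lambda x$ is feasible, the error $e=z-\lambda x$ of a minimiser lies in the cone
$$\mathcal D=\{e:\|e\|_1\le2\sqrt k\|e\|\}.$$
The intersection of $\mathcal D$ with the unit ball has Gaussian width $O(\sqrt L)$. We condition on $g$; each random estimate below is uniform over $\mathcal D$ and fails with probability $O(e^{-t})$.

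*Lower bounds.* We have $|\langle y,Ge\rangle|\le C\sqrt{mL}\,\|e\|$. Since $\langle y,Ae\rangle=0$,
$$|\langle x,e\rangle|\le C\sqrt{L/m}\,\|e\|\le\|e\|/2. \tag{10}$$
By (G3), a given projector $\Pi$ that depends only on $g$ and has rank $r\ge CL$ satisfies
$$\|\Pi Ge\|\ge\tfrac14\sqrt r\,\|e\|. \tag{11}$$
Membership in $\mathcal P$ gives $|Ae|\le C|g|$. Apply (11) to the $\lceil CL\rceil$ coordinates where $|g_i|$ is smallest; on these, $|g_i|=O(L/m)$. We obtain $\|e\|\le\epsilon:=C''L/m$, and $\epsilon\le1$ by the assumption on $m$.

*The remainder.* Define $\phi(b)=\min(|b|,b^2/|g|)$ entrywise. We claim that
$$\|\phi(Ae)\|\le C\sqrt L\,\|e\|. \tag{12}$$
The map $\phi$ is $2$-Lipschitz, and $\phi(\alpha b)\le\alpha\phi(b)$ for $\alpha\in[0,1]$. By (10), it suffices to bound $\|\phi(Ge)\|$ when $\|e\|=\epsilon$.

Put $r=|g|/\epsilon$ and $\theta=\epsilon r^{1/8}$. Then
$$\|\phi(Ge)\|\le\|\phi(\theta)\|+2\|(|Ge|-\theta)_+\|,\qquad\|\phi(\theta)\|^2=\epsilon^2\sum_i\min(r_i^{1/4},r_i^{-3/2}).$$
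Moreover, $\|(|Ge|-\theta)_+\|=\sup_{\|w\|\le1}\{\langle w,Ge\rangle-\langle\theta,|w|\rangle\}$.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum [25]. We compare $\langle w,Ge\rangle$ with $\sqrt2(\epsilon\langle w,Z\rangle+\langle e,Z'\rangle)$, where $Z,Z'$ are independent standard Gaussian vectors. With Gaussian concentration, this gives
$$\sup_e\|(|Ge|-\theta)_+\|\le C\epsilon\Big(\sum_i\exp(-r_i^{1/4}/4)\Big)^{1/2}+C\epsilon\sqrt L.$$
Both sums have i.i.d. terms in $[0,1]$ with mean $O(\epsilon)$, since the density of $r_i$ is at most $\epsilon$. By Chernoff's bound they are $O(L)$. This proves (12).

*Contraction.* Suppose $e=z^j-\lambda x\in\mathcal D$ has norm at most $2^{-j}\epsilon$, and put $b=Ae$. For a candidate $(z,v)$, set
$$e'=z-\lambda x,\qquad b'=Ae',\qquad u=\lambda g\,(\lambda v/d-\mathbf 1),\qquad D=\big(1+b/(\lambda g)\big)^2.$$
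The residual in (9) equals $b'+b^2/(\lambda g)+Du$. For the true pair $(\lambda x,d/\lambda)$ it has norm at most $C\|\phi(b)\|$. By (12), this pair is feasible when $C'$ is large enough. Hence the minimiser has $e'\in\mathcal D$.

The entries of $D$ lie in $[R^{-4},R^4]$, and $|1-1/D|\,|b'|\le C(\phi(b)+\phi(b'))$. Therefore
$$\|b'+u\|\le C\big(\eta_j+\|\phi(b)\|+\|\phi(b')\|\big).$$
Both $u$ and $g$ lie in $(g/d)\mathcal V$. Apply (11) to the orthogonal complement of this space, and then use (12):
$$\tfrac14\sqrt{m-h}\,\|e'\|\le C\sqrt L\,\big(2^{-j}\epsilon+\|e'\|\big).$$
When $(m-h)/L$ exceeds a sufficiently large constant, this gives $\|e'\|\le2^{-j-1}\epsilon$. ∎

## V. Conclusion

For Gaussian sensing and gains within $1/9$ of their mean, blind calibration over an arbitrary subspace has a sharp transition at $m\sim n+h$. Below it the solution is not unique, and above it the solution can be computed in polynomial time. For larger deviations and for sparse signals, the gains still contribute exactly $h$ to the sample complexity.

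Our guarantees concern a fixed instance and noiseless data. We have not determined whether the sharp threshold persists for all $\rho<1$, nor the optimal constant in Theorem 2. Complex gains and non-Gaussian sensing matrices are also outside the present analysis.
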